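\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand\N{\mathbb N}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\ep{\varepsilon}
\newcommand\la{\lambda}
\newcommand\x{\bar X}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Undecidability of sparse representations]
{A note on the undecidability of sparse representations of nonnegative
polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sum of real polynomials, each depending on one block of
variables, where the blocks have the running intersection property. If the
sum is positive on a cube, then the summands can be chosen positive there.
We ask which nonnegative sums admit nonnegative summands, and show that no
algorithm can tell. This holds for quadratic polynomials with a single zero
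in the cube, using either three blocks or blocks of bounded size. It also
holds for polynomials of fixed degree in six variables. Hence the degrees of
the summands have no computable bound. Moreover, finite convergence of the
sparse Schm\"udgen hierarchy is undecidable for box constrained quadratic
programs on which the dense hierarchy does converge finitely.
\end{abstract}

\maketitle

\section{Introduction}

Write $\x=(X_1,\dots,X_n)$ and $K:=[-1,1]$. Fix sets $I_1,\dots,I_r$ with
union $\{1,\dots,n\}$, called \emph{blocks}, and let $\R[X_{I_j}]$ consist
of the polynomials in the $X_i$ with $i\in I_j$. The elements of
$\R[X_{I_1}]+\dots+\R[X_{I_r}]$ are called \emph{sparse}. We say that $f$
\emph{splits} if
$$f=h_1+\dots+h_r\qquad\text{with $h_j\in\R[X_{I_j}]$ and $h_j\ge0$ on
$K^{I_j}$}.$$
A \emph{preordering} of a ring is a subset that contains the squares and is
closed under sums and products. Let $T\subseteq\R[\x]$ be the preordering
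generated by all $1-X_i^2$, and $T_j\subseteq\R[X_{I_j}]$ the one generated
by those with $i\in I_j$. Every element of $T_1+\dots+T_r$ splits, and a
polynomial that splits is sparse and nonnegative on $K^n$.

The blocks have the \emph{running intersection property} if, for each $j>1$,
the set $I_j\cap(I_1\cup\dots\cup I_{j-1})$ lies in one of
$I_1,\dots,I_{j-1}$. Under this hypothesis there is the following partial
converse \cite[Lemma 3]{gns}.

\begin{theorem}[Grimm, Netzer, Schweighofer]\label{strict}
If the blocks have the running intersection property, then every sparse $f$
with $f>0$ on $K^n$ splits, and the summands can be chosen strictly
positive.
\end{theorem}

Combined with Schm\"udgen's theorem \cite{s}, this yields
$f\in T_1+\dots+T_r$, a case of Lasserre's sparse Positivstellensatz
\cite{l}. It justifies computing the minimum of a sparse $f$ by maximizing
$\mu$ subject to $f-\mu\in T_1+\dots+T_r$. With a bound on the degrees, this
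is a semidefinite program \cite{w,l}. Raising the bound gives the
\emph{sparse Schm\"udgen hierarchy}, while $T$ gives the \emph{dense} one.
Korda, Magron and R\'ios-Zertuche \cite{kmr} made Theorem \ref{strict}
quantitative and obtained a polynomial rate of convergence.

Whether the minimum is reached at a finite level depends on what happens
when $f$ has zeros. Nie, Qu, Tang and Zhang \cite{nqtz} isolated splitting
as the basic condition for this (their Assumption 4.1). They verified it for
convex problems and in several other cases, and noted that it can fail
\cite[Theorem 4.2, Example 6.7]{nqtz}. This leads to our question:
\emph{under the running intersection property, can one decide whether a
nonnegative sparse polynomial splits?} No sums of squares occur in this
question, and for each fixed degree of the $h_j$ it is answered by Tarski's
decision procedure.

The closest negative result we know is that of Vargas \cite{v}, who proved
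that finite convergence of Lasserre hierarchies is NP-hard to decide.
Undecidability has been found in noncommutative optimization \cite{fan} and
for the positivity of infinite families of polynomials \cite{dkn}. In the
other direction, Acquistapace, Andradas and Broglia \cite{aab} proved that
one can decide whether two semialgebraic sets are separated by a polynomial,
although there is no degree bound in terms of the degrees of the data.

In this note, we answer the question in the negative in two ways. Theorem
\ref{quad} does so in degree two. This is the least possible degree, since
nonnegative affine polynomials always split. Theorem \ref{six} does so in
six variables and fixed degree. Both proofs use the same mechanism. At a
zero of $f$, we force the polynomials exchanged between the blocks to vanish
to odd order. An inequality between their leading terms on one side of the
zero then becomes the reverse inequality on the other side. Information can
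therefore travel through the blocks and back again, so that finitely many
blocks can iterate a map indefinitely. Parity of vanishing orders is also
the source of the obstructions in \cite{aab}.

We take for granted the following two results, from
\cite[Corollary 3.17]{sch} and \cite{h}. A Turing machine is \emph{mortal}
if it halts from every configuration, with arbitrary state and arbitrary
contents of the infinite tape.

\begin{theorem}[Scheiderer]\label{lg}
Let $f\ge0$ on $K^n$ have finitely many zeros in $K^n$. Suppose that, at each
of them, $f$ lies in the preordering generated by $T$ in the ring of formal
power series. Then $f\in T$.
\end{theorem}

\begin{theorem}[Hooper]\label{hooper}
It is undecidable whether a given Turing machine is mortal.
\end{theorem}

\section{The Theorems}

Call the blocks a \emph{chain} if $I_i\cap I_j=\emptyset$ whenever
$|i-j|>1$. Chains have the running intersection property. Since the
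variables can be rescaled separately, we may replace $K^n$ by any box.

For a chain of three blocks, let $\xi$ and $\eta$ denote the variables
indexed by $I_1\cap I_2$ and $I_2\cap I_3$. If $f_1+f_2+f_3=h_1+h_2+h_3$
with $f_j,h_j\in\R[X_{I_j}]$, then $f_1-h_1$ depends only on $\xi$ and
$f_3-h_3$ only on $\eta$. Thus
\begin{equation}\label{pq}
h_1=f_1-p(\xi),\qquad h_2=f_2+p(\xi)-q(\eta),\qquad h_3=f_3+q(\eta).
\end{equation}
The same holds for smooth $h_j$, with smooth $p$ and $q$.

Our first lemma shows that it is enough to find $p$ and $q$ near the zeros.
Its proof adapts the approximation of partial minima used in \cite{gns}.

\begin{lemma}\label{glue}
Consider a chain of three blocks, $g_j\in\R[X_{I_j}]$, and sums of squares
$\theta\in\R[\xi]$ and $\theta'\in\R[\eta]$. Let $a(\xi)$ and $b(\eta)$ be
the minima of $g_1$ and $g_3$ over their other variables, all variables
ranging over a box. Suppose that for some $\delta>0$,
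\begin{enumerate}[\rm(a)]
\item $g_1+g_2+g_3>0$ unless $\theta=\theta'=0$,
\item $a=0$ where $\theta=0$ and $a>0$ where $0<\theta\le\delta$, and
likewise for $b$ and $\theta'$,
\item $g_2\ge0$ where $\max\{\theta,\theta'\}\le\delta$.
\end{enumerate}
Then for all large $L$ there are $p\in\theta^L\R[\xi]$ and
$q\in\theta'^L\R[\eta]$ such that $g_1-p$, $g_2+p+q$ and $g_3-q$ are
nonnegative on the box. They vanish only where $\theta$, $\theta+\theta'$
and $\theta'$ do, respectively.
\end{lemma}

\begin{proof}
Choose $\ep>0$ with $a+g_2+b>2\ep$ on the compact set where
$\max\{\theta,\theta'\}\ge\delta$. The function $a$ is continuous and
semialgebraic. By (b) and the {\L}ojasiewicz inequality
\cite[Corollary 2.6.7]{bcr}, we have $a/\theta^L\to\infty$ as $\theta\to0$,
provided $L$ is large. For $C>0$, the function
$a_C:=\min\{a/\theta^L,C\}$ therefore extends continuously to the box, and
it is positive where $\theta\le\delta$. By Dini's theorem,
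$\theta^La_C\to a$ uniformly as $C\to\infty$.

Take $C$ large, approximate $a_C$ closely by a polynomial $\beta<a_C$, and
put $p:=\theta^L\beta$. Then $a-\ep\le p\le a$ everywhere, $p<a$ where
$\theta>0$, and $p>0$ where $0<\theta\le\delta$. Construct $q$ from $b$ in
the same way. The claims about $g_1-p$ and $g_3-q$ follow. The claim about
$g_2+p+q$ follows from (c) where $\max\{\theta,\theta'\}\le\delta$, and from
the choice of $\ep$ elsewhere.
\end{proof}

Next we express mortality by inequalities. The encoding of a tape in the
plane is due to Moore \cite{mo}; for mortality of piecewise affine maps, see
also \cite{bb}. Put $\Omega:=[0,1]^3$ and $A:=[0,1]^2\times\{0\}$.

\begin{lemma}\label{mortal}
From a Turing machine one can compute a three-dimensional rational box
$B\subseteq\Omega\setminus A$ and rational polytopes
$R_1,\dots,R_m\subseteq\Omega\times\Omega$, with at most eight vertices
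each, such that the system
\begin{equation}\label{sys}
\begin{gathered}
u\le0\text{ on }A,\qquad v\ge0\text{ on }B,\qquad v\le u\text{ on }\Omega,\\
u(y)\le v(z)\text{ for }(y,z)\in R:=R_1\cup\dots\cup R_m
\end{gathered}
\end{equation}
has the following properties. If the machine is mortal, some continuous
$u,v$ satisfy all these inequalities strictly. If it is not, the only
polynomial solution is $u=v=0$.
\end{lemma}

\begin{proof}
Let the alphabet be $\{0,\dots,g-1\}$. Regard the tape as two infinite
stacks. A step pops one symbol from each, pushes a word on each, and changes
the state. The maps $\iota_a(x):=(2a+x)/(2g)$ send $[0,1]$ onto disjoint
subintervals of $[0,1]$. For a word $w$, let $\iota_w$ be the corresponding
composition. Each $x\in[0,1]$ determines a maximal finite or infinite word
such that $x\in\iota_w([0,1])$ for all its finite prefixes $w$. Padding with
zeros, we attach a stack to $x$, and $\iota_a$ acts by pushing $a$. On the
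Cantor set of points with infinite words, this correspondence is bijective.

Choose disjoint rational squares in $[0,1]^2$, one for each state and one
more called $B'$, and a rational point $o\in[0,1]^2$ outside them. Identify
each state square affinely with $[0,1]^2$. For each step that pops $a,a'$
and pushes $w,w'$, relate $(\iota_a(x),\iota_{a'}(x'))$ in the square of the
old state to $(\iota_w(x),\iota_{w'}(x'))$ in that of the new state, for
$x,x'\in[0,1]$. Relate also every point of $B'$ to $o$, and $o$ to every
point of every state square. The resulting relation $R'$ is a union of
affine images $R_1',\dots,R_m'$ of $[0,1]^2$. If the machine is mortal, $R'$
has no infinite path. Otherwise, every point of $B'$ starts one. Set
$$B:=B'\times[\tfrac12,1],\qquad
R_i:=\{((y',\tau),(z',\tau/2))\mid (y',z')\in R_i',\ 0\le\tau\le1\}.$$

Suppose the machine is not mortal and the polynomials $u,v$ solve
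\eqref{sys}. Every point of $B$ starts an infinite $R$-path. This path
accumulates on $A$, and $u$ does not decrease along it. Hence
$0\le v\le u\le0$ on $B$, so $u=v=0$.

Suppose the machine is mortal. By compactness, there is $\ell$ such that
$R'$ has no path of $\ell$ steps. Give a sequence $y_0,\dots,y_j$ in
$[0,1]^2$ the weight
$$\sum_{i=1}^j\bigl(1-C\operatorname{dist}((y_{i-1},y_i),R')\bigr),$$
where $C$ is so large that the weight is always negative for $j=\ell$. Let
$\psi(y')$ be the largest weight of a sequence with $0\le j<\ell$ ending in
$y'$. Then $\psi\ge0$ is continuous, and appending a step shows
$\psi(z')\ge\psi(y')+1$ for $(y',z')\in R'$. With $\omega:=4^\psi$, put
$$u(y',\tau):=2\tau\omega(y')-\frac{\delta}{\omega(y')},\qquad
v(y',\tau):=\tau\omega(y')-\frac{2\delta}{\omega(y')}.$$
Since $\omega(z')\ge4\omega(y')$ on $R'$, all inequalities in \eqref{sys}
are strict for small $\delta>0$.
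\end{proof}

\begin{theorem}\label{quad}
From a Turing machine one can compute a chain $I_1,\dots,I_r$ with
$|I_j|\le40$ and $|I_j\cap I_{j+1}|=4$, and a sparse quadratic polynomial
$f\in T$ with rational coefficients and exactly one zero in $K^n$, such that
the following are equivalent:
\begin{enumerate}[\rm(i)]
\item The machine is mortal.
\item $f\in T_1+\dots+T_r$.
\item $f$ splits.
\item $f$ splits with respect to the three blocks $I_1$,
$I_2\cup\dots\cup I_{r-1}$, $I_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the data of Lemma \ref{mortal} and put $r:=m+4$. Blocks $j$ and $j+1$
share a vector $\xi_j$ of four variables, ranging over $K^4$. Let $\zeta_j$
collect the shared variables of block $j$, so $\zeta_1=\xi_1$,
$\zeta_r=\xi_{r-1}$, and $\zeta_j=(\xi_{j-1},\xi_j)$ otherwise. For
$y\in\Omega$ and $c\in\{0,1,2\}$, write
$$y^{[c]}:=(1,y_1,y_2,y_3+2c)\in\R^4.$$
This gives three disjoint copies of $\Omega$. Put $e:=(0,1,0,0)$.

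To each block $j$ we assign polytopes in the space of $\zeta_j$. Block $1$
gets $A^{[0]}$, $-B^{[0]}$ and $\{e\}$. Block $r$ gets $B^{[0]}$. Every other
block gets $\{(y^{[0]},y^{[0]})\}$ and the \emph{negatives} of the following
polytopes, where $y$ runs over $\Omega$ and $1\le i\le m$:
\begin{equation}\label{track}
\begin{aligned}
j=2:&\quad\{(y^{[0]},y^{[1]})\},\\
j=i+2:&\quad\{(y^{[1]},y^{[1]})\},\quad\{(y^{[2]},y^{[2]})\},\quad
\{(y^{[1]},z^{[2]})\mid(y,z)\in R_i\},\\
j=r-1:&\quad\{(y^{[2]},y^{[0]})\}.
\end{aligned}
\end{equation}
Composing the relations \eqref{track} from $j=2$ to $r-1$ leads from
$y^{[0]}$ to $z^{[0]}$ exactly when $(y,z)\in R$.

For each vertex $a$ of each of its polytopes, block $j$ receives a variable
$\la_a\in[0,1]$ of its own. So it has at most $8+4\cdot8$ variables. Define
$$H_j:=\Bigl\|\zeta_j-\sum_a\la_aa\Bigr\|^2+\sum_{a\not\sim a'}\la_a\la_{a'},$$
where the last sum runs over pairs of vertices of different polytopes. For
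$\la\ge0$, we have $H_j\ge0$. Equality holds if and only if $\la$ is
supported on one polytope and $\zeta_j=\sum\la_aa$.

The form $H:=H_1+\dots+H_r$ vanishes for $\la\ge0$ only at the origin.
Indeed, at a zero all $\xi_j$ have the same first coordinate $s$, and block
$r$ gives $s\ge0$. If $s>0$, then $\xi_1=\xi_{r-1}$ lies in
$sA^{[0]}\cap sB^{[0]}=\emptyset$. If $s=0$, then all $\xi_j$ vanish, and so
do all $\la_a$, since no polytope contains $0$. Moreover, $\la_e=0$ at every
zero of $H_1+H_2$. Otherwise $\xi_1=\la_ee$ would be nonzero with first
coordinate zero, which block $2$ excludes. Using Tarski's procedure, we can
thus compute a rational $0<\kappa<1$ such that, on the box,
$$H\ge2\kappa\|\x\|^2,\qquad\text{and}\qquad
H_1+H_2\ge2\kappa\ \text{ if }\la_e\ge\tfrac12.$$
Now set
$$f_1:=H_1+\la_e(1-\la_e)-\kappa\la_e^2,\qquad f_j:=H_j\quad(j>1),\qquad
f:=f_1+\dots+f_r.$$
Then $f\ge\kappa\|\x\|^2$ on the box and $f(0)=0$. A power series with
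positive constant term is a square. So the preordering of Theorem \ref{lg}
at the origin is generated by the $\la_a$, and it contains
$f=H+\la_e(1-(1+\kappa)\la_e)$. Hence $f\in T$.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are trivial.

\smallskip
(iv)$\Rightarrow$(i). Take $p(\xi_1)$ and $q(\xi_{r-1})$ as in \eqref{pq}.
Evaluating the first summand at $\xi_1=e$, $\la_e=1$, with the other $\la_a$
zero, gives $p(e)\le-\kappa$. In particular, $p\ne0$. Evaluating the summands
at zeros of the $H_j$ gives, for small $s>0$,
\begin{align*}
p(sy^{[0]})&\le0&&(y\in A),\\
p(-sy^{[0]})\le0&\le q(sy^{[0]})&&(y\in B),\\
q(sy^{[0]})&\le p(sy^{[0]})&&(y\in\Omega),\\
q(-sz^{[0]})&\le p(-sy^{[0]})&&((y,z)\in R).
\end{align*}
Let $k\ge0$ be the least degree of a monomial occurring in $p$ or $q$. Let
$u(y)$ and $v(y)$ be the homogeneous parts of degree $k$ of $p$ and $q$,
evaluated at $y^{[0]}$. These polynomials are not both zero. Divide the
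inequalities by $s^k$ and let $s\to0$. For even $k$ we get
$0\le v\le u\le0$ on $B$, which is impossible. For odd $k$ we get
\eqref{sys}. So the machine is mortal by Lemma \ref{mortal}.

\smallskip
(i)$\Rightarrow$(ii). Let $u,v$ be a strict solution of \eqref{sys}. For
$1\le j<r$ and small $\delta>0$, define $u_j$ on the three copies of $\Omega$
by
\begin{gather*}
u_j(y^{[0]}):=u(y)-\tfrac{j-1}{r-2}\bigl(u(y)-v(y)\bigr),\\
u_j(y^{[1]}):=u(y)+j\delta,\qquad u_j(y^{[2]}):=v(y)-(r-j)\delta.
\end{gather*}
Then $u_{j-1}>u_j$ on $\Omega^{[0]}$, and $u_{j-1}(a)<u_j(a')$ for all pairs
$(a,a')$ listed for $j$ in \eqref{track}. Also $u_1<0$ on $A^{[0]}$, and
$u_1,u_{r-1}>0$ on $B^{[0]}$. Approximate the $u_j$ by polynomials in the
last three coordinates, keeping these strict inequalities. Homogenize them
to forms $P_j(\xi_j)$ of a common \emph{odd} degree $k\ge3$. With
$P_0:=P_r:=0$, the forms $\Phi_j:=P_{j-1}-P_j$ have sum zero. As $k$ is odd,
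$\Phi_j$ is positive on all polytopes of block $j$ other than $\{e\}$.

Consider $\Phi_j(\sum\la_aa)$, with $a$ running over the vertices of one such
polytope. This form is positive on the standard simplex, and raising $k$ by
$2$ multiplies it by $(\sum\la_a)^2$. By P\'olya's theorem \cite{pol}, we can
thus fix $k$ so large that, in each of these forms, every monomial of degree
$k$ has a positive coefficient.

Let $G$ be a quadratic form that is nonnegative for $\la\ge0$, and let $\Phi$
be a form of degree $k$ that is positive at the nontrivial zeros of $G$ with
$\la\ge0$. By compactness, $G+t\Phi>0$ on the part $\la\ge0$ of the unit
sphere for all small $t>0$. Hence $G+\ep\Phi>0$ on the box minus the origin
for small $\ep>0$. Apply this to $H_j$ for $j>1$, and to
$H_1+(1-\kappa)\la_e^2$, which is at most $f_1$ when $\la_e\le\frac12$. For
small $\ep$, the polynomials $g_j:=f_j+\ep\Phi_j$ then satisfy:
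\begin{itemize}
\item for $j>1$, we have $g_j>0$ except at the origin of block $j$;
\item for $\la_e\le\frac12$, we have $g_1>0$ except at the origin of block
$1$;
\item for $\la_e\ge\frac12$, we have $g_1+g_2>0$, because $f_1+f_2\ge\kappa$
there.
\end{itemize}
Setting the variables of block $2$ to zero in the last item gives $g_1>0$ for
$\la_e\ge\frac12$ and $\xi_1=0$. By compactness, this persists for small
$\xi_1$. So Lemma \ref{glue} applies to $g_1,g_2,g_3$ with
$\theta=\|\xi_1\|^2$, $\theta'=\|\xi_2\|^2$ and $2L>k$. Leaving the other
$g_j$ unchanged, we obtain a splitting $f=h_1+\dots+h_r$ in which each $h_j$
vanishes only at the origin and agrees with $g_j$ up to terms of degree
greater than $k$.

It remains to show $h_j\in T_j$. Use $d:=\zeta_j-\sum\la_aa$ and $\la$ as
coordinates. Then
$$h_j(d,\la)=\|d\|^2+h_j(0,\la)+\sum_id_i\rho_i(d,\la),$$
where the $\rho_i$ have order at least $k-1$. The equations
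$\partial h_j/\partial d=0$ therefore have a power series solution $d(\la)$
of order at least $k-1$. Taylor expansion gives
$$h_j=\tilde h(\la)+(d-d(\la))^{\mathsf T}S\,(d-d(\la)),$$
where $S$ is a symmetric matrix of power series whose constant term is the
identity. As $S$ has a symmetric square root, the last term is a sum of
squares. The series $\tilde h(\la)=h_j(d(\la),\la)$ differs from $h_j(0,\la)$
only in degrees at least $2k-2>k$. So the following monomials have positive
coefficients in $\tilde h$: the $\la_a\la_{a'}$ with $a\not\sim a'$, the
monomials of degree $k$ belonging to a single polytope other than $\{e\}$,
and $\la_e$ if $j=1$. Every other monomial of $\tilde h$ is a proper multiple
of one of these. Hence $\tilde h$ is a finite sum of monomials in $\la$, each
multiplied by a series with positive constant term. Theorem \ref{lg} now
gives $h_j\in T_j$.
\end{proof}

\begin{corollary}\label{hier}
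For rational quadratic polynomials that are nonnegative on $K^n$ and have a
single zero there, it is undecidable whether they split, and whether the
sparse Schm\"udgen hierarchy reaches the minimum at a finite level. This
holds for chains of three blocks and for chains of blocks of size at most
$40$. It remains true if the dense hierarchy is known to reach the minimum.
\end{corollary}

\begin{proof}
Take $f$ from Theorem \ref{quad}, with either of the two chains. If the
machine is mortal, the sparse hierarchy reaches $0$ by (ii). Conversely, if
it reaches $0$, then $f+\ep$ splits for all $\ep>0$ with summands of bounded
degree. These lie between $0$ and $f+\ep$ on $K^n$, so along a subsequence
they converge to a splitting of $f$. Now use Theorem \ref{hooper}.
\end{proof}

To fix the number of variables, we use a dynamical system on the line. The
universality of one-dimensional piecewise maps is due to Kurganskyy, Potapov
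and Sancho-Caparrini \cite{kps}. We include a proof of the version we need.
An orbit of a partial map \emph{terminates} if it leaves the domain.

\begin{lemma}\label{line}
There are a finite union $D$ of disjoint closed rational intervals in
$(-1,1)$, a map $\varphi\colon D\to(-1,1)$ given on each interval by a
rational function over $\Q$ without poles there, and a computable monotone
sequence of rationals $a_m\in(-1,1)$, such that it is undecidable for which
$m$ the orbit of $a_m$ terminates.
\end{lemma}

\begin{proof}
Fix a register machine for which halting is undecidable when the first
register starts at $m$ and the others at zero \cite{mi}. Each instruction
halts, or increments a register, or tests a register and decrements it if it
is positive. Store the registers as the exponents of the primes
$2,3,5,\dots$ in an integer $\nu$.

For each instruction $i$, take three copies $i,i',i''$ of $[1,\infty]$.
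Halting instructions get no rule. An increment of the register belonging to
the prime $p$, followed by instruction $j$, becomes
$(i,\nu)\mapsto(j,p\nu)$. A test of this register, followed by $j$ after a
decrement and by $l$ otherwise, becomes
\begin{align*}
(i,\nu)&\mapsto(i',\nu+\tfrac1{2\nu}),\\
(i',\nu)&\mapsto(i',\nu-p)&&(\nu\ge p+1),\\
(i',\nu)&\mapsto(l,\tfrac1{2(\nu-c)})&&(c\le\nu\le c+\tfrac12,\ c=1,\dots,p-1),\\
(i',\nu)&\mapsto(i'',\tfrac1{2(\nu-p)})&&(p\le\nu\le p+\tfrac12),\\
(i'',\nu)&\mapsto(j,\nu/p)&&(\nu\ge p).
\end{align*}
These rules find the residue of an integer $\nu$ modulo $p$ while keeping
$\nu$ in the fractional part. So they simulate the machine. In the coordinate
$1/\nu\in[0,1]$, all of them are rational without poles. Embed the copies of
$[0,1]$ affinely as disjoint rational intervals in $(-1,1)$, and let $a_m$
represent $\nu=2^m$ at the first instruction.
\end{proof}

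\begin{theorem}\label{six}
Let $I_1=\{1,2,3\}$, $I_2=\{2,3,4,5\}$ and $I_3=\{4,5,6\}$. There is a family
of sparse polynomials $f^{(a)}\ge0$ on $K^6$, whose coefficients are
rational polynomials in $a$, such that for $a\in(-1,1)$ the following are
equivalent:
\begin{enumerate}[\rm(i)]
\item The orbit of $a$ under the map $\varphi$ of Lemma \ref{line}
terminates.
\item $f^{(a)}$ splits.
\item $f^{(a)}$ is a sum of nonnegative $C^\infty$ functions on $K^{I_1}$,
$K^{I_2}$ and $K^{I_3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Name the variables $x,s,y,t,z,x'$, in this order. Consider the following
quadruples $(\sigma,w,\gamma,\pi)$:
\begin{gather*}
(1,\ 1,\ z-y,\ 0),\qquad(1,\ 0,\ z,\ -(y-a)^2),\\
(-1,\ \tfrac12,\ V(y)z-U(y),\ (y-\alpha)(\beta-y)).
\end{gather*}
There is one of the third kind for each interval $[\alpha,\beta]$ of $D$,
where $\varphi=U/V$ on this interval and $V$ has no zero in it. The set
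$$\Gamma:=\{(y,z)\in K^2\mid\gamma=0,\ \pi\ge0\}$$
is the diagonal, the point $(a,0)$, or a piece of the graph of $\varphi$,
respectively. Let $l$ be the number of quadruples, and let $F$ be the product
of the $l$ polynomials
\begin{equation}\label{fold}
(t-ws)^2+\bigl((\gamma^2-\sigma s)^2-s^4\pi\bigr)^2.
\end{equation}
Put $k:=8l+1$ and $c:=2^{-k-3}$. Define $f^{(a)}:=f_1+f_2+f_3$ by
\begin{gather*}
f_1:=(s-x^3)^2+x^{3k-1},\qquad f_3:=(t-x'^3)^2+x'^{\,3k-1},\\
f_2:=F-c\,s^{k-2}(s-t)(s-2t).
\end{gather*}
We have
\begin{equation}\label{min}
2^{-k}|s|^{k-1/3}\le\min_{x\in K}f_1\le|s|^{k-1/3},
\end{equation}
and likewise for $f_3$. For the upper bound take $x^3=s$. For the lower bound
use that $|x|^3\ge|s|/2$ or $|s-x^3|\ge|s|/2$. Since
$f_2\ge-6c\max\{|s|,|t|\}^k$, we get $f^{(a)}\ge0$ on $K^6$, with strict
inequality unless $s=t=0$. Clearly (ii) implies (iii).

\smallskip
(iii)$\Rightarrow$(i). Take smooth $p,q$ as in \eqref{pq} and expand
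$$p(s,y)=\sum_{j\le k}s^ju_j(y)+O(|s|^{k+1}),\qquad
q(t,z)=\sum_{j\le k}t^jv_j(z)+O(|t|^{k+1}).$$
Fix a quadruple and $(y,z)\in\Gamma$ with $|z|<1$. The function
$\gamma(y,\cdot)$ is affine and not constant. So for small $\sigma s>0$ there
is $z_s\in K$ with $\gamma(y,z_s)^2=\sigma s+s^2\sqrt{\pi(y)}$, and
$z_s\to z$ as $s\to0$. At $(s,y,ws,z_s)$ we have $F=0$, and therefore
\begin{equation}\label{test}
p(s,y)-q(ws,z_s)\ge c\,(1-w)(1-2w)s^k.
\end{equation}

We show $u_j=v_j=0$ for $j<k$ by induction. If the earlier coefficients
vanish, the upper bound in \eqref{min} gives $u_j\le0\le v_j$. On the other
hand, \eqref{test} for the first quadruple gives $u_j\ge v_j$.

Now divide \eqref{test} by $|s|^k$ and let $s\to0$. Since $k$ is odd,
$u:=u_k$ and $v:=v_k$ satisfy
\begin{equation}\label{grow}
u\ge v\text{ on }K,\qquad u(a)\ge c,\qquad v\circ\varphi\ge2^ku\text{ on }D.
\end{equation}
Thus $u(\varphi^j(a))\ge2^{kj}c$ as long as $\varphi^j(a)$ is defined. As $u$
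is bounded, the orbit terminates.

\smallskip
(i)$\Rightarrow$(ii). Let $a=y_0,\dots,y_N$ be the orbit, with $y_N\notin D$,
and let $\Lambda\ge1$ be a Lipschitz constant of $\varphi$ on $D$. Put
$$b_j(y):=2^{kj}\max\{0,\,1-C\Lambda^{-j}|y-y_j|\}\qquad(0\le j\le N),$$
with $C$ so large that $b_N=0$ on $D$. For $j<N$, we have
$b_{j+1}\circ\varphi\ge2^kb_j$ on $D$. Hence $u:=2\max_jb_j-1$ and
$v:=u-\frac12$ satisfy \eqref{grow} strictly. Replace them by polynomials
that still do, and set
$$g_1:=f_1-s^ku(y),\qquad g_2:=f_2+s^ku(y)-t^kv(z),\qquad g_3:=f_3+t^kv(z).$$
We apply Lemma \ref{glue} with $\theta=s^2$ and $\theta'=t^2$. Condition (a)
was checked above, and (b) follows from \eqref{min}.

For (c), write $g_2=F+\Phi$. Then $\Phi$ is homogeneous of degree $k$ in
$(s,t)$, and the strict form of \eqref{grow} says that
\begin{equation}\label{pos}
\Phi(\sigma,y,\sigma w,z)>0\qquad
\text{for each quadruple and all }(y,z)\in\Gamma.
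\end{equation}
Suppose (c) fails for every $\delta$. Then $g_2<0$ along a sequence of points
with $0<\rho:=\|(s,t)\|\to0$. Along it, $\Phi<0$ and $F=O(\rho^k)$. As
$k>8l$, we can pass to a subsequence along which $(y,z)$ converges and one
fixed factor \eqref{fold} is $o(\rho^8)$. Then $t-ws=o(\rho^4)$, so $|s|$ and
$\rho$ are comparable, and
$$(\gamma^2-\sigma s)^2=s^4(\pi+o(1)).$$
It follows that $\lim\pi\ge0$ and $\gamma^2=\sigma s+O(s^2)$. So eventually
$\sigma s>0$, and the limit of $(y,z)$ lies in $\Gamma$. By \eqref{pos},
$\Phi/|s|^k$ has a positive limit, a contradiction. Thus (c) holds, and
$f^{(a)}$ splits.
\end{proof}

\begin{corollary}\label{cone}
For the blocks of Theorem \ref{six}, there is $d\in\N$ such that the convex
cone of polynomials of degree at most $d$ that split has the following
properties. It is not semialgebraic. Membership of rational polynomials in it
is undecidable. No computable function of a rational member bounds the least
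possible degree of the summands in a splitting.
\end{corollary}

\begin{proof}
Let $d$ bound the degrees of the $f^{(a)}$. By Lemma \ref{line} and Theorem
\ref{six}, the set of $m$ for which $f^{(a_m)}$ splits is undecidable. If the
cone were semialgebraic, this set would be finite or cofinite, since $(a_m)$
is monotone. With a computable degree bound, Tarski's procedure would decide
it.
\end{proof}

Both constructions need at least three blocks and overlaps of at least two
variables. We leave open whether splitting is decidable for two blocks, or
for chains whose overlaps are single variables.

\begin{thebibliography}{99}

\bibitem{aab} F. Acquistapace, C. Andradas, F. Broglia,
Separation of semialgebraic sets,
J. Amer. Math. Soc. 12 (1999), 703--728.

\bibitem{bb} V.\,D. Blondel, O. Bournez, P. Koiran, C.\,H. Papadimitriou,
J.\,N. Tsitsiklis,
Deciding stability and mortality of piecewise affine dynamical systems,
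Theoret. Comput. Sci. 255 (2001), 687--696.

\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy,
Real algebraic geometry, Springer, Berlin, 1998.

\bibitem{dkn} G. De las Cuevas, A. Klingler, T. Netzer,
Polynomial decompositions with invariance and positivity inspired by tensors,
arXiv:2109.06680.

\bibitem{fan} M. Fanizza, L. Kroell, A. Mehta, C. Paddock, D. Rochette,
W. Slofstra, Y. Zhao,
The NPA hierarchy does not always attain the commuting operator value,
arXiv:2510.04943.

\bibitem{gns} D. Grimm, T. Netzer, M. Schweighofer,
A note on the representation of positive polynomials with structured
sparsity, Arch. Math. 89 (2007), 399--403; arXiv:math/0611498.

\bibitem{h} P.\,K. Hooper,
The undecidability of the Turing machine immortality problem,
J. Symbolic Logic 31 (1966), 219--234.

\bibitem{kmr} M. Korda, V. Magron, R. R\'ios-Zertuche,
Convergence rates for sums-of-squares hierarchies with correlative sparsity,
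arXiv:2303.14824.

\bibitem{kps} O. Kurganskyy, I. Potapov, F. Sancho-Caparrini,
Reachability problems in low-dimensional iterative maps,
Internat. J. Found. Comput. Sci. 19 (2008), 935--951.

\bibitem{l} J.\,B. Lasserre,
Convergent SDP-relaxations in polynomial optimization with sparsity,
SIAM J. Optim. 17 (2006), 822--843.

\bibitem{mi} M.\,L. Minsky,
Computation: finite and infinite machines, Prentice-Hall, 1967.

\bibitem{mo} C. Moore,
Generalized shifts: unpredictability and undecidability in dynamical systems,
Nonlinearity 4 (1991), 199--230.

\bibitem{nqtz} J. Nie, Z. Qu, X. Tang, L. Zhang,
A characterization for tightness of the sparse Moment-SOS hierarchy,
arXiv:2406.06882.

\bibitem{pol} G. P\'olya,
\"Uber positive Darstellung von Polynomen,
Vierteljschr. Naturforsch. Ges. Z\"urich 73 (1928), 141--145.

\bibitem{sch} C. Scheiderer,
Sums of squares on real algebraic curves,
Math. Z. 245 (2003), 725--760.

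\bibitem{s} K. Schm\"udgen,
The $K$-moment problem for compact semi-algebraic sets,
Math. Ann. 289 (1991), 203--206.

\bibitem{v} L.\,F. Vargas,
On the hardness of deciding the finite convergence of Lasserre hierarchies,
arXiv:2401.12613.

\bibitem{w} H. Waki, S. Kim, M. Kojima, M. Muramatsu,
Sums of squares and semidefinite program relaxations for polynomial
optimization problems with structured sparsity,
SIAM J. Optim. 17 (2006), 218--242.

\end{thebibliography}

\end{document}
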